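# How Much Is an Acknowledgment Worth in a Preemptive Status Update System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time-slotted generate-at-will system with an error-free preemptive server, i.i.d. service times of known distribution, and no sampling cost or rate constraint. Optimal preemption policies for this system use an instantaneous acknowledgment of every delivery. We determine the most that these acknowledgments can be worth. The supremum, over all service time distributions, of the ratio of the minimum average age without feedback to the minimum average age with feedback is exactly $1/\gamma=1.30006\ldots$, where $\gamma=1-e^{-\theta}/2$ and $9e^{-\theta}=4+3(1-\theta)^2$. A sampler that draws its inter-sampling times independently from at most two values meets this guarantee. Service times uniform on $\{1,\ldots,L\}$ approach the supremum as $L\to\infty$. The best periodic sampler is always within a factor $1.301$ of the optimum with feedback, but for some distributions it is not within $1/\gamma$.

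## I. Introduction

A sampler sends updates to a monitor through a server with random service times. It may replace the packet in service with a fresh one in any slot, and it aims to minimize the average age of information at the monitor. Banerjee and Ulukus [1] formulate this problem as a Markov decision process (MDP) and single out two policies. The *always-preempt* policy never needs to know whether a packet was delivered. The *double-threshold* policy preempts in every slot while the age is small and lets packets run once the age is large, so it needs acknowledgments. This difference raises a question: how much age can be lost, in the worst case, if the acknowledgments are removed?

Most work on optimal preemption assumes instantaneous feedback. Reference [2] optimizes a waiting threshold and a fixed preemption cutoff, [3] finds the minimum average peak age, and [4] derives optimality equations and a policy iteration algorithm in continuous time with action costs. For delayed feedback, [5] studies sampling before an acknowledgment arrives, and [6] gives a 4-approximation in a model with sampling and transmission rate constraints. For geometric service times under a sampling constraint, [7] shows that the optimal sampling instants do not depend on feedback.

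Without feedback, [8] computes the age of a preemptive server under renewal arrivals. We use the slotted form of that formula, which contains the restart time of [9]. In an open-loop blocklength selection problem, [10] shows that constant schedules can be suboptimal, and uses randomization between two blocklengths to certify this. To our knowledge, the worst-case ratio between the optimal ages with and without feedback has not been determined for general service times.

In this paper, we find this ratio for the model of [1]. Let
$$9e^{-\theta}=4+3(1-\theta)^2,\qquad \gamma=1-\tfrac12e^{-\theta}. \tag{1}$$
The root is unique, with $\theta=0.773017\ldots$ and $\gamma=0.769190\ldots$. First, we show that for every service time distribution, a feedback-free sampler with at most two inter-sampling times is within a factor $1/\gamma$ of the optimal causal policy. A periodic sampler is within $1.301$ (Theorem 6). Then, we show that no feedback-free policies can guarantee a factor below $1/\gamma$ (Theorem 8). Finally, we show that periodic sampling alone cannot guarantee $1/\gamma$ (Theorem 9).

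The proof compares an arbitrary distribution with the uniform one. If no sampler with two inter-sampling times beats a given age, then the service time distribution obeys two differential inequalities. These imply that a small perturbation of the relative value function of the double-threshold policy, computed for uniform service, satisfies the average cost optimality inequality.

## II. System Model and Problem Formulation

Let $v(t)$ be the age of the monitor at the start of slot $t$. The initial age $v(1)$ is fixed and the server is initially empty. At the start of each slot, the sampler does one of three things. It submits a fresh packet, which discards any packet in service; it discards the packet in service without replacing it; or it does nothing.

Service times are i.i.d. copies of a positive integer random variable $Y$. The sampler knows the distribution of $Y$ but does not see the realizations in advance. We assume neither $\mathbb P(Y=1)>0$ nor $\mathbb E[Y]<\infty$. A packet submitted in slot $t$ and not discarded is delivered at the end of slot $t+Y-1$, and then $v(t+Y)=Y$. In a slot without a delivery, the age grows by one. The average age of a policy $\pi$ is
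$$\Delta^\pi=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E_\pi[v(t)]. \tag{2}$$
Let $\Delta^*$ be the infimum of (2) over all causal, possibly randomized, policies that observe deliveries immediately. Let $\Delta_{\rm nf}$ be the infimum over *feedback-free* policies, whose action sequences are independent of the service times.

If a packet is submitted in slot $t$ and no other is submitted before slot $t+i$, then
$$v(t+i)=i+v(t)\,\mathbf 1\{\text{it is not delivered before slot }t+i\}. \tag{3}$$
Suppose that the inter-sampling times are i.i.d. copies of a bounded $K$, independent of the service times. By (3), the mean age at sampling instants converges to $u=\mathbb E[K]/\mathbb P(Y\le K)$. The mean total age over one interval converges to $u\,\mathbb E[\min(Y,K)]+\mathbb E[K(K-1)]/2$. This gives the slotted form of [8, Thm. 6],
$$\Delta(K)=\frac{\mathbb E[K(K-1)]}{2\mathbb E[K]}+\frac{\mathbb E[\min(Y,K)]}{\mathbb P(Y\le K)}, \tag{4}$$
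which is infinite if $\mathbb P(Y\le K)=0$.

Let $\Delta_1$ be the minimum of (4) over constant $K$, and $\Delta_2$ the minimum over $K$ taking at most two values. Both minima exist. Indeed, $\mathbb E[K^2]$ is bounded along a minimizing sequence, so a subsequence converges in distribution and in mean, and Fatou's lemma applies. Thus,
$$\Delta^*\le\Delta_{\rm nf}\le\Delta_2\le\Delta_1<\infty .$$
Our problem is to find the supremum of $\Delta_{\rm nf}/\Delta^*$ over all distributions of $Y$.

## III. The Value of Feedback

We begin with the functions used to bound $\Delta^*$ from below. Fix $0\le\eta\le10^{-3}$, and put $\lambda=1-\eta$ and $c=1-\gamma$. Let $\psi$ solve
$$\psi'(x)=\lambda\psi(x)+\gamma-x,\qquad\psi(0)=0. \tag{5}$$
Then $\psi'(x)=1/\lambda-(1/\lambda-\gamma)e^{\lambda x}$ decreases from $\gamma$ and equals $1/2$ at a unique point $b$. Let $h=\psi$ on $[0,b]$, and continue $h$ with slope $1/2$ beyond $b$. Define
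$$\phi(x)=x-\gamma+h'(x),\qquad \Phi(x)=\int_0^x\phi=\frac{x^2}2-\gamma x+h(x).$$

We write $\psi_0,h_0,\phi_0$ for the case $\eta=0$. In that case $\psi_0'(x)=1-ce^x$ and $b=\theta$. The moments $\mu_i=\int_0^1x^i\phi_0(x)dx$ are
$$\mu_i=\frac1{i+2}-\frac{\gamma-1/2}{i+1}+\frac12\int_0^\theta x^i(1-e^{x-\theta})dx .$$
To six decimal places,
$$\mu_0=0.348127,\qquad\mu_1=0.230809,\qquad\mu_2=0.173114. \tag{6}$$

The first theorem collects the estimates that we need.

**Theorem 1.** *The following hold.*

*(a) We have $0.771<b\le\theta$, $0\le\phi\le\phi_0$, $\phi(1/2)>0.349$, and $\lambda/2\le\phi'\le1$. On $[0,b]$, $\phi=\lambda h$, and $\phi'$ is decreasing and at most $\gamma$.*

*(b) For $0\le a\le b$, we have $0.6a\le h(a)\le\min\{\gamma a,\ a/2+0.1174\}<0.51$.*

*(c) For $0\le a\le b$,*
$$h(a)-\frac a2-\int_0^1\Phi\le-0.14\eta-0.18(b-a)^2. \tag{7}$$
*If $\eta=0$, the left side is zero for all $a\ge\theta$.*

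**Proof:** The difference $u=\psi_0'-\psi'$ satisfies $u'=\lambda u+\eta\psi_0'$ and $u(0)=0$. Hence, on $[0,\theta]$,
$$0.999\,\eta\chi\le u\le\eta\chi,\qquad \chi(x)=\int_0^xe^{x-y}\psi_0'(y)dy=e^x-1-cxe^x ,$$
and $0\le\chi\le\chi(\theta)<0.78$ there. It follows that $b\le\theta$ and $h'\le h_0'$. Since $\psi_0'(0.771)>0.501$ and $\phi_0(1/2)>0.35$, we also get $b>0.771$ and $\phi(1/2)>0.349$. By (5), $\phi=\lambda h$ on $[0,b]$, and $\phi'=1$ beyond $b$. The rest of (a) follows because $h$ is concave with $1/2\le h'\le\gamma$.

For (b), we have $h(b)\ge\phi(b)=b-\gamma+1/2>0.6b$, and concavity gives the lower bound. The upper bounds follow from $h'\le\gamma$ and
$$h(a)-a/2\le\int_0^\theta(h_0'-1/2)=\theta/2+1/2-\gamma<0.1174 .$$

For (c), put $q=h'-1/2$, which vanishes beyond $b$. For $a\ge b$, the left side of (7) equals $\int_0^1xq(x)dx+\gamma/2-5/12$. When $\eta=0$, this is $[4+3(1-\theta)^2-9e^{-\theta}]/12=0$. For general $\eta$, it is therefore at most
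$$-0.999\,\eta\int_0^{0.77}x\chi(x)dx\le-0.14\eta,$$
since the integral is $0.1435\ldots$. Moving from $b$ to $a=b-d$ subtracts $\int_0^dq(b-y)dy$. By (5),
$$q(b-y)=\Big(1-\frac\lambda2\Big)\frac{1-e^{-\lambda y}}{\lambda}\ge\frac y2-\frac{y^2}4 .$$
The subtracted amount is thus at least $d^2/4-d^3/12\ge0.18d^2$. ∎

Next, we rescale time so that a slot has length $\delta>0$. We call $\delta,2\delta,\ldots$ the *grid points*. Let $X=\delta(Y-U)$, where $U$ is uniform on $(0,1)$ and independent of $Y$. The distribution function $F$ of $X$ is continuous, vanishes at $0$, and is affine between grid points. Define
$$D(x)=F(x)-x,\qquad J(x)=-\int_0^xD,$$
$$m(x)=\mathbb E[\min(X,x)]=x-\frac{x^2}2+J(x).$$
On $[0,1]$, the functions $D$ and $J$ measure the departure from the uniform distribution. For $a\ge0$ and $\tau>0$, let
$$G(a,\tau)=\mathbb E[h(a)-aX-\Phi(X);\,X\le\tau]-(1-F(\tau))\big(\Phi(a+\tau)-\Phi(a)\big). \tag{8}$$

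The next theorem is the standard average cost verification argument [11], adapted to this scaling.

**Theorem 2.** *Let $\varepsilon\ge0$. If $G(a,\tau)\le\varepsilon m(\tau)$ for all $a\ge0$ and all grid points $\tau$, then $\delta\Delta^*\ge\gamma-\varepsilon$.*

**Proof:** Fix a policy with finite average age and a horizon $N$. Split the first $N$ slots into stages, each of which is either one idle slot or the service of one packet. Cut the last stage at the horizon. During a service stage, the only new observation is whether delivery has occurred. Hence, given the past and the private randomness of the policy, the stage has a fixed timeout $\tau$ on the grid.

Charge $\delta(\delta v(t)-\gamma)$ in slot $t$, and put $W(a)=h(a)+\delta a/2$. A stage of scaled length $\ell$ that starts at scaled age $a$ costs
$$C=(a-\gamma-\delta/2)\ell+\ell^2/2 .$$
Let $a'$ be the scaled age at its end. Then $a'=\ell$ after a delivery, and $a'=a+\ell$ otherwise. Thus,
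$$C+W(a')-W(a)=\begin{cases}a(\ell-\delta/2)+\Phi(\ell)-h(a),&\text{delivery},\\ \Phi(a+\ell)-\Phi(a),&\text{no delivery}.\end{cases}$$
This is nonnegative for an idle slot. For a service stage, $\mathbb E[X\mid Y]=\delta Y-\delta/2$ gives
$$\mathbb E[C+W(a')-W(a)]=-G(a,\tau)+\mathbb E[\Phi(\delta Y)-\Phi(X);\,X\le\tau]. \tag{9}$$
The last term is nonnegative, and $m(\tau)\le\mathbb E[\ell]$. Summing over the at most $N$ stages,
$$\delta^2\sum_{t=1}^N\mathbb E[v(t)]\ge(\gamma-\varepsilon)\delta N-\mathbb E[W(\delta v(N+1))].$$
Since the average age is finite, $\mathbb E[v(N+1)]$ is bounded along a subsequence. As $W$ grows linearly, dividing by $\delta N$ along that subsequence proves the claim. ∎

Now, we find what the values $\Delta_1$ and $\Delta_2$ imply about $F$. Let
$$T(x)=\max\{1-x/2,\ (2.9-x)/3\},$$
where the two branches meet at $x=0.2$. Consider the conditions
$$s(x):=J(x)-(1-x/2)D(x)\ge0,\qquad x\ge0, \tag{A}$$
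$$D(\sigma)\le\tfrac53J(\sigma)-\eta\sigma,\qquad\text{all grid points }\sigma\le0.01, \tag{B}$$
$$T(x)D(x)-J(x)\le0.4\eta\,(T(x)-1+x),\qquad0\le x\le1. \tag{C}$$
The derivative of $J(x)/(2-x)^2$ is $2s(x)/(2-x)^3$. Thus, (A) and $F\ge0$ give
$$0\le J(x)\le x^2/2,\qquad0\le x\le1. \tag{10}$$

**Theorem 3.** *If $\delta=1/\Delta_1$, then (A) and (B) hold with $\eta=0$. If $\delta=1/\Delta_2$, then (A) and (B) hold for some $\eta\in[0,10^{-3}]$ such that either $\eta=10^{-3}$ or (C) holds.*

**Proof:** Put $\tau=\delta K$. At a grid point $x=\delta k$, we have $\delta\,\mathbb E[\min(Y,k)]=m(x)+\delta F(x)/2$. Hence, (4) becomes
$$\delta\Delta(K)=\frac{\mathbb E[\tau^2]}{2\mathbb E[\tau]}+\frac{\mathbb E[m(\tau)]}{\mathbb E[F(\tau)]}.$$
Therefore, $\delta\Delta(K)\ge1$ implies
$$\mathbb E[J(\tau)-\beta D(\tau)]\ge0,\qquad\beta=1-\frac{\mathbb E[\tau^2]}{2\mathbb E[\tau]}. \tag{11}$$
Constant $K$ gives $s\ge0$ at the grid points, and $s(0)=0$. Between grid points, $s''=-D'+D'=0$. This proves (A) in both cases. Together with (10), it also proves (B) with $\eta=0$.

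Let $\delta=1/\Delta_2$, and take the largest $\eta\le10^{-3}$ for which (B) holds. Suppose that $\eta<10^{-3}$. Then (B) is an equality at some grid point $\sigma\le0.01$, so $\delta\le0.01$. For $x\le0.2$, (C) follows from (A).

Fix $x\in(0.2,1]$ and put $\alpha=(x-0.2)/6$. Let $y$ be either endpoint of a grid interval containing $x$. Let $\tau$ take the values $\sigma$ and $y$, with
$$\frac{\mathbb P(\tau=\sigma)}{\mathbb P(\tau=y)}=\frac{2\alpha y}{\sigma(y-2\alpha-\sigma)}.$$
Then $\beta=1-y/2+\alpha$. This is within $0.005$ of $T(x)$, and hence exceeds $3/5$. Thus, $J(\sigma)-\beta D(\sigma)\le\beta\eta\sigma$, and (11) gives
$$\alpha D(y)-s(y)\le\eta\,\frac{2\alpha y\beta}{y-2\alpha-\sigma}\le\eta\,\frac{x(x-0.2)(2.915-x)}{3(2x+0.14)}.$$
Here, we used that $y/(y-2\alpha-\sigma)$ decreases in $y$, so it is at most $x/(x-2\alpha-0.02)$.

For fixed $\alpha$, the function $\alpha D-s$ is affine on the grid interval. The bound therefore also holds at $x$, where $\alpha D(x)-s(x)=T(x)D(x)-J(x)$. The right side of (C) is $0.4\eta(2x-0.1)/3$, so (C) follows from
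$$\begin{aligned}&0.4(2x-0.1)(2x+0.14)-x(x-0.2)(2.915-x)\\&\qquad=x(x^2-1.515x+0.615)-0.0056\ \ge\ 0.04x-0.0056>0. \qquad\blacksquare\end{aligned}$$

We next bound $G$, starting with two observations. First, (A) reads $m(x)\ge(1-x/2)F(x)$, and (10) gives $m(1)\ge1/2$. Hence, $m(\tau)\ge F(\tau)/2$ for every $\tau$. For $a\ge b$, we have $\partial_aG=F(\tau)/2-m(\tau)\le0$. It is therefore enough to bound $G$ for $a\le b$. Second, for $a\le b$, Theorem 1(a) gives
$$\Phi(a+\tau)-\Phi(a)\ge\lambda\tau\big(h(a)+\tau/4\big). \tag{12}$$

The next theorem treats short timeouts.

**Theorem 4.** *Under (A) and (B), $G(a,\tau)\le0$ for all $a\ge0$ and all grid points $\tau\le0.4$.*

**Proof:** Let $a\le b$, and write $H=h(a)$, $D=D(\tau)$ and $J=J(\tau)$. In (8), we use $\Phi(X)\ge0$, (12), and $\mathbb E[X;X\le\tau]=\tau^2/2+J+\tau D$. This gives
$$G\le\tau^2\Big[H-\frac a2-\frac{\lambda(1-\tau)}4\Big]+\eta\tau(1-\tau)H+BD-aJ, \tag{13}$$
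where $B=H-a\tau+\lambda\tau(H+\tau/4)$. By Theorem 1(b),
$$(1-\tau)H\le B\le H+\tau^2/4,\qquad B-a(1-\tau/2)\le\tau^2/4 .$$
The last bound uses $\gamma(1+\tau)\le1+\tau/2$.

Suppose that $\tau\ge0.01$. By (A) and (10), $BD-aJ\le\tau^4/6.4\le\tau^3/16$. Then (13) and Theorem 1(b) give
$$G/\tau\le0.00051-\tau(0.132-0.313\tau).$$
The right side is convex, and it is negative at $\tau=0.01$ and at $\tau=0.4$.

Suppose that $\tau<0.01$. Substitute (B) into (13). The terms containing $\eta\tau$ have a nonpositive sum, so
$$G\le\tau^2(H-a/2-0.247)+(5B/3-a)J .$$
The right side is affine in $J\in[0,\tau^2/2]$ and negative at $J=0$. At $J=\tau^2/2$, it is at most $\tau^2(11H/6-a+5\tau^2/24-0.247)$. This is negative because $11H/6-a<0.216$. ∎

Long timeouts are where the second inter-sampling time enters, through (C).

**Theorem 5.** *Under (A), $G(a,\tau)\le10^{-4}$ for all $a\ge0$ and $\tau\ge0.4$. If, in addition, $\eta=10^{-3}$ or (C) holds, then $G(a,\tau)\le0$ for all such $a$ and $\tau$.*

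**Proof:** Let $a\le b$ and $d=b-a$. For $\tau\le1$, let $G_U(a,\tau)$ be the value of (8) when $X$ is uniform on $[0,1]$. In particular, $G_U(a,1)$ is the left side of (7).

*Step 1: Comparison with the uniform distribution.* Define $\tilde D$ on $[0,1]$ by $\tilde D(x)=D(x)$ for $x\le\tau$. If $\tau<1$, set
$$\tilde D(x)=\omega(1-x)\ \text{ for }x>\tau,\qquad\omega=\frac{\max\{D(\tau),0\}}{1-\tau}\in[0,1].$$
Let $\tilde J(x)=-\int_0^x\tilde D$ and $j=\tilde J(1)$, and put
$$\Lambda=\int_0^1\tilde D\,(a+\phi)=-aj+\int_0^1(\tilde J-j)\phi' .$$

Let $\kappa(\tau)=h(a+\tau)-h(\tau)\ge0$. Integrating (8) by parts gives
$$G(a,\tau)=h(a)-\int_0^\tau(1-F)(a+\phi)-(1-F(\tau))\kappa(\tau). \tag{14}$$
For $\tau\ge1$, dropping nonpositive terms in (14) gives $G\le G_U(a,1)+\Lambda$. For $\tau<1$, (14) gives
$$G(a,\tau)=G_U(a,\tau)+\kappa(\tau)D(\tau)+\int_0^\tau D\,(a+\phi),$$
$$G_U(a,1)-G_U(a,\tau)=(1-\tau)\kappa(\tau)-\int_\tau^1(1-x)(a+\phi(x))dx .$$
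Since $D(\tau)\le\omega(1-\tau)$, these imply
$$G(a,\tau)\le(1-\omega)G_U(a,\tau)+\omega G_U(a,1)+\Lambda. \tag{15}$$

*Step 2: Bounds on $\tilde J$.* On $[0,1]$, the pair $(\tilde D,\tilde J)$ satisfies (A), and it satisfies (C) whenever $(D,J)$ does. Only $x>\tau$ needs checking. If $D(\tau)\le0$, then $\tilde D=0$ and $\tilde J=J(\tau)\ge0$ there. If $D(\tau)>0$, then $\tilde D$ is continuous. In that case, let $Q(x)$ be either $1-x/2$ or $T(x)$. For $x>\tau$,
$$(\tilde J-Q\tilde D)'=\omega\big[Q-(1-x)-Q'\,(1-x)\big]\ge0 .$$
The right side of (C) is nondecreasing, so both conditions persist.

By (A), $\tilde J(x)/(2-x)^2$ is nondecreasing. Hence, $j\ge0$ and
$$\tilde J(x)\le j(2-x)^2. \tag{16}$$
Condition (C) says that $[\tilde J(x)-0.4\eta(1-x)]\exp(-\int_x^11/T)$ is nondecreasing. Since $T(x)\ge(2.9-x)/3$, it gives
$$\tilde J(x)\le j\Big(\frac{2.9-x}{1.9}\Big)^3+0.4\eta(1-x). \tag{17}$$

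Both bounds have the form $\tilde J(x)\le jw(x)+\rho(1-x)$, with $w$ decreasing and $w(1)=1$. For any $z\in[0,1/2]$, we use such a bound on $[z,1]$, and $\tilde J(x)\le x^2/2$ on $[0,z]$. Integration by parts and Theorem 1(a) give
$$\Lambda\le j\Big(R_w-a-\int_0^zw\phi'\Big)+\frac{\gamma z^3}6+\rho\mu_0,\qquad R_w=-\int_0^1w'\phi_0. \tag{18}$$

*Step 3: Consequences of (A).* For $w=(2-x)^2$, (6) gives $R_w=4\mu_0-2\mu_1<0.94$. Both $w$ and $\phi'$ decrease on $[0,1/2]$, so Chebyshev's integral inequality gives
$$\int_0^{1/2}w\phi'\ge\tfrac{37}{12}\,\phi(1/2)>1.05 .$$
As the integrand decreases, $\int_0^zw\phi'\ge2.1z$ for $z\le1/2$. Taking $z=(0.94-a)/2.1$ and $\rho=0$ in (18), we obtain
$$\Lambda\le(0.94-a)^3/72<0.0116. \tag{19}$$
Since $0.94-a\le0.17+d$ and $d\le\theta$, this gives $\Lambda\le0.00007+0.0013d+0.02d^2$. Let $E=G_U(a,1)+\Lambda$. By (7),
$$E\le0.00007+0.0013d-0.16d^2-0.14\eta. \tag{20}$$
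Thus, $E\le10^{-4}$ always, and $E\le0$ if $\eta=10^{-3}$ or $d\ge0.03$.

*Step 4: Consequence of (C).* Suppose that (C) holds and $d<0.03$. For the cubic weight in (17), (6) gives
$$R_w=\frac{3(8.41\mu_0-5.8\mu_1+\mu_2)}{6.859}=0.7707\ldots<b .$$
Also, $w\phi'\ge1$ on $[0,0.03]$. Taking $z=d$ in (18) makes the coefficient of $j$ negative. Therefore,
$$\Lambda\le d^3/6+0.4\mu_0\eta\le0.18d^2+0.14\eta,$$
and (7) gives $E\le0$ in this case as well.

*Step 5: Conclusion.* It remains to show that $G\le\max\{E,0\}$. For $\tau\ge1$, this was shown in Step 1. For $0.4\le\tau<1$, let
$$p(\tau)=\tau^{-2}\int_0^\tau\Phi=\int_0^1(1-y)\phi(\tau y)dy .$$
By Theorem 1(a), $p'\le\gamma/6+c\int_{0.77}^1y(1-y)dy<0.134$ on $(0,1]$. From (8) and (12),
$$\frac{G_U(a,\tau)}{\tau^2}\le G_U(a,1)+p(1)-p(\tau)-(1-\tau)\Big(\frac\lambda4-\frac{\eta h(a)}\tau\Big)\le G_U(a,1)-\frac{1-\tau}9 .$$
Using (19) and $\tau\ge0.4$,
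$$G_U(a,\tau)+\Lambda\le\tau^2E+(1-\tau)\big[0.0116(1+\tau)-\tau^2/9\big]\le\tau^2E .$$
Now (15) gives $G\le\max\{E,0\}$. ∎

Combining these theorems gives the guarantee for feedback-free sampling.

**Theorem 6.** *For every distribution of $Y$ on the positive integers,*
$$\Delta_2\le\Delta^*/\gamma\qquad\text{and}\qquad\Delta_1\le1.301\,\Delta^* .$$

**Proof:** Take $\delta=1/\Delta_2$, with $\eta$ as in Theorem 3. Theorems 4 and 5 give $G\le0$ at all grid timeouts, so Theorem 2 gives $\Delta^*\ge\gamma\Delta_2$.

Next, take $\delta=1/\Delta_1$ and $\eta=0$. For $\tau\ge0.4$, (10) gives $m(\tau)\ge m(0.4)\ge0.32$. Hence, Theorem 2 applies with $\varepsilon=10^{-4}/0.32$, and $1/(\gamma-\varepsilon)<1.301$. ∎

To show that $1/\gamma$ is the best constant, we use a double-threshold policy of [1]. Suppose that $Y\le L$. The policy $\pi_L$ submits a fresh packet immediately after every delivery or timeout. If the age at submission is below $\theta L$, the packet gets one slot. Otherwise, it is served to completion.

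**Theorem 7.** *Let $Y_L$ take values in $\{1,\ldots,L\}$ with $\mathbb P(Y_L=1)=1/L$. Suppose that $Y_L/L$ converges in distribution to $Z$, where $\mathbb E[Z]>0$. Let $F_Z$ be the distribution function of $Z$, and let $\bar a=\mathbb E[\max(\theta,Z)]$. Then*
$$\frac{\Delta^{\pi_L}}L=\gamma-\frac{g+o(1)}{\ell_L},\qquad g=\int_0^1(F_Z(x)-x)(\bar a+\phi_0(x))dx, \tag{21}$$
*where the numbers $\ell_L>0$ are bounded away from $0$ and $\infty$.*

**Proof:** Take $\delta=1/L$ and $\eta=0$. Start a new cycle whenever a packet is submitted at an age of at least $\theta L$. After the first cycle, the starting ages are i.i.d. copies of $\max(\lceil\theta L\rceil,Y_L)$. The mean change of $W$ over a cycle is therefore zero.

A run of $L$ one-slot attempts fails entirely with probability $(1-1/L)^L\ge1/4$ for $L\ge2$, and such a run would take the age past $\theta L$. Thus, a cycle has at most $4L$ one-slot attempts on average. Its mean scaled length $\ell_L$ lies between $\mathbb E[Y_L]/L$ and $5$.

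Since $\phi_0=h_0$ on $[0,\theta]$, the right side of (9) is $O(\delta^2)$ for each one-slot attempt, uniformly in $a\le\theta$. Now consider the packet served to completion, which starts at some $a\in[\theta,1]$. By (14) and Theorem 1(c), the right side of (9) is $-\int_0^1D\,(a+\phi_0)+O(\delta)$. The mean cost of a cycle is therefore $-g+o(1)$. The underlying Markov chain is finite, and dividing the mean cost by the mean length gives (21). ∎

Next, we show that without feedback, no policy improves on always-preempt when the service time is uniform.

**Theorem 8.** *If $Y$ is uniform on $\{1,\ldots,L\}$, then $\Delta_{\rm nf}=L$, and $\Delta^*=(\gamma+o(1))L$ as $L\to\infty$.*

**Proof:** Condition on the action sequence of a feedback-free policy. Let $t$ be a sampling slot or $t=1$, and suppose that no further packet is submitted before slot $t+i$. Write $x^+=\max(x,0)$. By (3),
$$\mathbb E[v(t+i)]\ge i+(1-i/L)^+\,\mathbb E[v(t)],$$
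and hence
$$(L-\mathbb E[v(t+i)])^+\le e^{-i/L}(L-\mathbb E[v(t)])^+ .$$
Iterating, $\mathbb E[v(t)]\ge L-Le^{-(t-1)/L}$ for all $t$, so $\Delta_{\rm nf}\ge L$. Taking $K=1$ in (4) gives $\Delta_{\rm nf}=\Delta_2=L$. Now, Theorem 6 gives $\Delta^*\ge\gamma L$, and Theorem 7 with $g=0$ gives $\Delta^*\le(\gamma+o(1))L$. ∎

Theorems 6 and 8 answer the question posed in Section II.

**Corollary 1.** *Over all service time distributions on the positive integers,*
$$\sup\frac{\Delta_{\rm nf}}{\Delta^*}=\sup\frac{\Delta_2}{\Delta^*}=\frac1\gamma=1.30006\ldots$$

The distributions in Theorem 8 are bounded and have $\mathbb P(Y=1)>0$. Thus, the supremum is the same under the assumptions of [1]. Finally, we show that the second inter-sampling time is needed for this constant.

**Theorem 9.** *There is a bounded service time distribution for which $\Delta_1>\Delta^*/\gamma$.*

**Proof:** For small $\epsilon>0$, let $\xi=2\sqrt\epsilon/(1+\sqrt\epsilon)$, so that $\xi^2=\epsilon(2-\xi)^2$. Let $Z\in[0,1]$ have distribution function
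$$F_Z(x)=\begin{cases}0,&0\le x<\xi,\\ \min\{1,\ x+\epsilon(2-x)\},&\xi\le x\le1.\end{cases}$$
Direct integration gives $\mathbb E[\min(Z,x)]=(1-x/2)F_Z(x)$ from $x=\xi$ until $F_Z$ reaches $1$. Hence,
$$\frac x2+\frac{\mathbb E[\min(Z,x)]}{F_Z(x)}\ge1,\qquad x\ge\xi. \tag{22}$$

For $L>1/\xi$, let $Y_L=1$ with probability $1/L$, and $Y_L=\lceil LZ\rceil$ otherwise. For a period $k<\xi L$, (4) is at least $L$. For a period $k=xL$ with $x\ge\xi$,
$$\mathbb P(Y_L\le k)\le F_Z(x)+1/L,\qquad\mathbb E[\min(Y_L,k)]\ge(L-1)\,\mathbb E[\min(Z,x)] .$$
Since $F_Z(x)\ge\xi$, (4) and (22) give $\Delta_1\ge(1-o(1))L$ for fixed $\epsilon$.

As $\epsilon\to0$, we have $\xi^2=4\epsilon+o(\epsilon)$ and $\bar a\to(1+\theta^2)/2$. Thus, in (21),
$$g=\frac\epsilon2\Big(4\mu_0-2\mu_1-\frac{1+\theta^2}2\Big)+o(\epsilon).$$
The term in parentheses exceeds $0.13$. Fix $\epsilon$ small enough that $g>0$. Theorem 7 then gives $\limsup_L\Delta^*/L<\gamma$, so $\Delta_1>\Delta^*/\gamma$ for all large $L$. ∎

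## IV. Numerical Results

We evaluate (4) for the four distributions $[\mathbb P(Y=1),\mathbb P(Y=2),\ldots]$ whose optimal ages are reported in [1]. The values of $\Delta^*$ below are taken from there.

- For $[0.4,0.2,0.2,0.2]$, the best period is $1$. It gives $\Delta_1=2.5$, against $\Delta^*=2.4952$.
- For $[0.7,0.1,0.2]$, the best period is $1$. It gives $\Delta_1=\Delta^*=1.4286$.
- For $[0.05,0.5,0.1,0.3,0.05]$, the best period is $2$. It gives $\Delta_1=4.0455$, against $\Delta^*=3.8049$.
- For $[0.3,0.25,0.1,0.3,0.05]$, the best period is $1$. It gives $\Delta_1=3.3333$, against $\Delta^*=3.2170$.

In these examples, removing feedback increases the age by less than $7\%$, well below the worst case.

Although the worst-case factors for $\Delta_1$ and $\Delta_2$ are very close, the two ages can differ more for a given distribution. Let $\mathbb P(Y=1)=0.07$ and $\mathbb P(Y=10)=0.93$. The best period is $10$, with age $13.87$. Choosing $K=1$ with probability $0.9$ and $K=10$ otherwise gives age $13.64$.

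## References

[1] S. Banerjee and S. Ulukus, "When to preempt in a status update system?" in *Proc. IEEE ISIT*, 2024. arXiv:2402.00845.

[2] A. Arafa, R. D. Yates, and H. V. Poor, "Timely cloud computing: Preemption and waiting," in *Proc. Allerton Conference*, 2019. arXiv:1907.05408.

[3] J. P. Champati, R. R. Avula, T. J. Oechtering, and J. Gross, "On the minimum achievable age of information for general service-time distributions," arXiv:2001.06831, 2020.

[4] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026. Conference version: arXiv:2601.16624.

[5] S. Liyanaarachchi and S. Ulukus, "The role of early sampling in age of information minimization in the presence of ACK delays," *IEEE Trans. Inf. Theory*, vol. 70, no. 9, pp. 6665–6678, 2024.

[6] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback," arXiv:2611.36546, 2026.

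[7] S. Banerjee and S. Ulukus, "Equidistant-sample or wait-and-sample to minimize age under sampling constraint?" arXiv:2502.18404, 2025.

[8] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, pp. 7477–7489, 2021. Theorem numbering as in arXiv:1905.13743.

[9] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, vol. 47, no. 4, pp. 173–180, 1993.

[10] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231, 2026.

[11] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
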